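# Unit Weights for Limited-Precision Neural Networks: A Proof by Rounding and Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Obradovic and Parberry modelled analog neural networks of limited precision by $k$-ary neural networks. They showed that such a network with $z$ processors and arbitrary real weights can be simulated by a $k$-ary or binary network with weights $\pm1$, with constant slowdown and size polynomial in $z$ and $k$. A short, self-contained proof is given. The sign of a weighted sum is found by rounding the real weights at a decreasing sequence of scales, reducing them modulo one small integer, and stopping at the first scale that responds. A pigeonhole argument shows that few scales are needed. The proof uses no bound on integer weights, no addition circuits and no prime numbers. Both simulations have size $O(kz^3\log^3(z+k))$, which improves both of the original bounds.

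## 1 INTRODUCTION

When the output of an analog neuron with an increasing output function is rounded to $k$ levels, the neuron in effect compares a weighted sum of its inputs with $k-1$ thresholds. Obradovic and Parberry (1989) call a network of such neurons a *$k$-ary neural network*. Their main result is that neither the real weights nor the extra levels add much computing power. A network of size $z$ can be simulated, with running time multiplied by a constant, by

- a $k$-ary network with weights $\pm1$ and size $O((z+k)^4\log^3(z+k))$ (their Theorem 6.5), and
- a binary network with weights $\pm1$ and size $O(z^4k^4(\log z+\log k)^3)$ (their Theorem 6.6).

The difficulty lies in removing the weights from a single neuron. The original proof first makes the weights integers of polynomial length, by extending the determinant bound of Muroga, Toda and Takasu (1961). It then adds them in constant depth, using circuits for the sum of two numbers and for the sum of many, after Chandra, Stockmeyer and Vishkin (1984).

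For binary neurons, other simulations were later found by Siu and Bruck (1991), Goldmann, Håstad and Razborov (1992), and Goldmann and Karpinski (1998). The simplest that we know of, and the closest to this paper, are those of Hofmeister (1996) and Amano and Maruoka (2005). These also begin with the determinant bound. They truncate the integer weights at each power of two, express the sign by exact conditions on the truncated sums, and check those conditions modulo many primes. The Chinese remainder theorem and an estimate for the size of the primes keep false responses rare. This yields depth two with polynomial weights, which we neither need nor obtain.

We keep the idea of rounding and reducing at each scale, but make two changes. First, the scales are consulted from largest to smallest, and only the first response counts. A false response can then occur only after the answer has been decided, so a single modulus is enough, and it need not be prime. Second, the scales are chosen from the values that the real weighted sum actually takes. These scales can be counted directly, so the determinant bound is not needed.

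Section 3 contains these two steps, and Sections 4 and 5 supply the wiring. Citations are for credit only; everything used is proved here.

## 2 THE NETWORK MODEL

Let $\mathbf B=\{0,1\}$ and $\mathbf Z_k=\{0,\dots,k-1\}$, where $k\ge2$. We write $[P]$ for 1 if $P$ is true and 0 otherwise. Residues modulo $q$ lie in $\mathbf Z_q$. Logarithms are to base two, and are taken to be at least 1 inside $O(\cdot)$.

We use the model of Obradovic and Parberry (1989). A *$k$-ary neural network* is a directed graph of *processors*, possibly with cycles but without multiple edges. Its *size* is the number of processors. Each edge has a real weight $w(u,v)$. Each processor $v$ has a state $\sigma_v\in\mathbf Z_k$ and real thresholds $h_1(v)\le\dots\le h_{k-1}(v)$. When updated, $v$ takes the state $\sigma'_v\in\mathbf Z_k$ determined by

$$[\sigma'_v\ge i]=\Big[\sum_u w(u,v)\,\sigma_u\ge h_i(v)\Big]\qquad(1\le i<k).\tag{1}$$

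The network is *binary* if $k=2$, and has *unit weights* if every edge has weight $\pm1$. A binary processor is called a *gate*, and an acyclic unit-weight binary network is called a *threshold circuit*.

A *computation* starts with the input held in designated processors, and updates some set of processors simultaneously at each time step. It terminates in a *stable* configuration, one that no update would change, and the output is then read from designated processors. A network $M_2$ is *$f(t)$-equivalent* to $M_1$ if, whenever $M_1$ has a computation terminating in time $t$, $M_2$ has one with the same input and output terminating in time $f(t)$. A binary network receives and delivers $k$-ary values in binary notation.

## 3 THE SIGN OF A WEIGHTED SUM

Fix $w\in\mathbf R^n$, and let $Y$ be the set of nonzero values of $w\cdot x$ for $x\in\mathbf B^n$. Although $Y$ may be exponentially large, its elements have few orders of magnitude. This fact is due to Goemans (see Radzik, 1998; Goemans, Gupta & Jaillet, 2017). We prove it by the pigeonhole argument familiar from Siegel's lemma, which Kane, Lovett and Moran (2019) use in a similar way.

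**Theorem 3.1 :** If $s_1,\dots,s_m\in Y$ and $|s_{j+1}|\le|s_j|/2$ for $1\le j<m$, then $m=O(n\log n)$.

**Proof:** Each $|s_j|$ exceeds the sum of all the later ones, so the $2^m$ subset sums of the $s_j$ are distinct. Write $s_j=w\cdot x^{(j)}$ with $x^{(j)}\in\mathbf B^n$. The $2^m$ subset sums of the vectors $x^{(j)}$ must also be distinct, and they lie in $\{0,\dots,m\}^n$. Hence $m\le n\log(m+1)$. Since $\log(m+1)\le2\sqrt m$, this gives $m\le4n^2$, and therefore $m\le n\log(4n^2+1)$. $\square$

For each real *scale* $s\ne0$, define small nonnegative weights and a *test* by

$$b_i(s)=\lfloor 2nw_i/s\rfloor\bmod 6n,\qquad B_s(x)=\sum_{i=1}^n b_i(s)\,x_i,$$

$$T_s(x)=\big[\,1\le (B_s(x)\bmod 6n)\le 2n\,\big].$$

The test *fires* on $x$ if $T_s(x)=1$. It can be trusted provided the weighted sum is no larger than the scale.

**Theorem 3.2 :** Let $x\in\mathbf B^n$ and $y=w\cdot x$, and suppose that $|y|\le|s|$. Then $T_s$ fires on $x$ if $y/s>1/2$, and does not fire if $y/s\le0$.

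**Proof:** The integer $A=\sum_i\lfloor 2nw_i/s\rfloor x_i$ is congruent to $B_s(x)$ modulo $6n$, and

$$2n\,y/s-n\le A\le 2n\,y/s.\tag{2}$$

In particular $-3n\le A\le2n$. The negative integers in this range have residues at least $3n$, so $T_s$ fires exactly when $A>0$. Both claims now follow from (2). $\square$

Trying the large scales first ensures that we rely on a test only when it can be trusted.

**Theorem 3.3 :** There are scales $s_1,\dots,s_m$, with $m=O(n\log n)$, such that the following holds for every $x\in\mathbf B^n$. If $w\cdot x=0$, then no $T_{s_j}$ fires. Otherwise some $T_{s_j}$ fires, and for the least such $j$ the scale $s_j$ has the same sign as $w\cdot x$.

**Proof:** Delete the elements of $Y$ in rounds until none remain. In round $j$, let $s_j$ be a remaining element of largest absolute value, and delete every remaining $y$ with $y/s_j>1/2$, including $s_j$ itself. In absolute value, each scale is at most half of any earlier scale of the same sign. Applying Theorem 3.1 to the positive scales and to the negative scales gives $m=O(n\log n)$.

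Let $y=w\cdot x$. If $y=0$, then no test fires, by Theorem 3.2. Otherwise $y$ is deleted in some round $r$, and $|y|\le|s_j|$ for all $j\le r$. By Theorem 3.2, $T_{s_r}$ fires, and any $T_{s_j}$ with $j\le r$ that fires has $y/s_j>0$. $\square$

Thus every linear threshold function is a short decision list of tests with small weights.

## 4 THRESHOLD CIRCUITS

The list can be turned directly into a circuit. We write an interval as a difference of two thresholds, which is the standard device for computing symmetric functions (see, for example, Hajnal et al., 1993).

**Theorem 4.1 :** For every $w\in\mathbf R^n$ and $h\in\mathbf R$, the function $[w\cdot x\ge h]$ on $\mathbf B^n$ can be computed by a threshold circuit with four layers of gates and size $O(n^2\log n)$.

**Proof:** We may assume that $h=0$, by adding a variable with weight $-h$ and fixed value 1. Take the scales of Theorem 3.3.

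*Layer 1* consists of $6n$ copies of each variable. (A copy of the constant 1 is a gate with no inputs and threshold 0.) A gate can now receive the sum $B_s(x)$ through unit weights, by reading $b_i(s)$ of the copies of each $x_i$.

*Layer 2* has $2n$ separate gates for each scale $s=s_j$, one for each bracket in the identity

$$T_s(x)=\sum_{r=0}^{n-1}\Big([B_s(x)\ge 6nr+1]-[B_s(x)\ge 6nr+2n+1]\Big).\tag{3}$$

The identity holds because $0\le B_s(x)<6n^2$.

*Layer 3* has a gate

$$G_j=[\,T_{s_j}-T_{s_1}-\dots-T_{s_{j-1}}\ge1\,]$$

for each $j$. By (3), it reads layer 2 with unit weights. It outputs 1 exactly when $T_{s_j}$ is the first test to fire.

*Layer 4* is the single gate $[-\sum_{j:\,s_j<0}G_j\ge0]$. By Theorem 3.3, it outputs 1 exactly when $w\cdot x\ge0$.

The number of gates is $6n^2+2nm+m+1=O(n^2\log n)$. $\square$

## 5 SIMULATING K-ARY NEURAL NETWORKS

Let $\ell=\lceil\log k\rceil$, and for $0\le b<\ell$ let $\beta_b(\sigma)$ be bit $b$ of $\sigma\in\mathbf Z_k$. By telescoping,

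$$\beta_b(\sigma)=\sum_{i=1}^{k-1}\big(\beta_b(i)-\beta_b(i-1)\big)\,[\sigma\ge i].\tag{4}$$

The coefficients are $0$ or $\pm1$. Hence one unit-weight gate with threshold 1 computes $\beta_b(\sigma)$ from the values $[\sigma\ge i]$.

**Theorem 5.1 :** Every $k$-ary neural network $M_1$ of size $z$ has a $(5t+4)$-equivalent unit-weight binary neural network of size $O(kz^3\log^2k\,\log(z+k))$.

**Proof:** Replace each processor $v$ by a *register* of $\ell$ gates holding the bits of $\sigma_v$. Substituting $\sigma_u=\sum_b2^b\beta_b(\sigma_u)$ in (1) expresses $[\sigma'_v\ge i]$ as a linear threshold function of the register bits of the predecessors of $v$. There are at most $z\ell$ such bits. For each $v$ and $i$, compute this function by the circuit of Theorem 4.1. Connect the outputs of the $k-1$ circuits for $v$ to the register of $v$ as in (4). The total size is

$$z\ell+z(k-1)\cdot O\big((z\ell)^2\log(z\ell)\big)=O\big(kz^3\log^2k\,\log(z+k)\big).$$

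Start with the registers encoding the initial configuration of $M_1$; the other initial states do not matter. To simulate a step that updates a set $U$ of processors, update layers 1, 2, 3 and 4 of all the circuits in turn, and then the registers of the processors in $U$. After these five steps the registers encode the next configuration of $M_1$.

When $M_1$ has reached a stable configuration, update the four layers once more. Every circuit gate then agrees with its inputs. So does every register gate, since $\sigma'_v=\sigma_v$. The new network is therefore stable at time $5t+4$, with the required output. $\square$

The $k$-ary simulation must read and write $k$-ary values directly. This takes two more layers.

**Theorem 5.2 :** Every $k$-ary neural network $M_1$ of size $z$ has a $(7t+6)$-equivalent unit-weight $k$-ary neural network of size $O(kz^3\log^2k\,\log(z+k))$.

**Proof:** Modify the preceding network as follows. Send the outputs of the $k-1$ circuits for $v$, with weight 1, to a new $k$-ary processor $\hat v$ with thresholds $1,\dots,k-1$. When updated, it takes the state $\sum_i[\sigma'_v\ge i]=\sigma'_v$. The processor $\hat v$ starts in the initial state of $v$ and takes over any input or output role of $v$. It feeds $k-1$ gates computing $[\sigma_v\ge i]$, and these, in place of the circuits, feed the register of $v$ as in (4). Make every gate a $k$-ary processor by giving it $k-2$ further thresholds too large to be reached.

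This adds $zk$ processors. To simulate a step that updates $U$, update in turn the new gates, the registers, the four circuit layers, and the processors $\hat v$ with $v\in U$. As before, a final pass through the first six of these layers leaves the network stable. $\square$

The size in both theorems is $O(kz^3\log^3(z+k))$. Since $kz^3\le(z+k)^4$, Theorem 5.2 implies Theorem 6.5 of Obradovic and Parberry. Since $kz^3\le z^4k^4$ and $\log(z+k)=O(\log z+\log k)$, Theorem 5.1 implies their Theorem 6.6. Both constructions also turn an acyclic network of depth $d$ into an acyclic network of depth $O(d)$.

## 6 CONCLUSION

The simulation of $k$-ary neural networks by unit-weight networks rests on two elementary facts. A weighted sum of $n$ bits has only $O(n\log n)$ orders of magnitude, and at the right order of magnitude its sign can be read from a rounded sum modulo $6n$. Together they give the theorems of Obradovic and Parberry for arbitrary real weights, every $k$, and networks with or without cycles. In particular, when $k$ is polynomially bounded, $k$-ary networks of polynomial size and constant depth compute no more than binary threshold circuits of polynomial size and constant depth. For fixed $k$, the size of the simulation falls from the original $O(z^4\log^3z)$ to $O(z^3\log z)$.

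## References

Amano K. and Maruoka A., (2005) "On the complexity of depth-2 circuits with threshold gates," *Proc. Mathematical Foundations of Computer Science*, pp. 107-118.

Chandra A. K., Stockmeyer L. J. and Vishkin U., (1984) "Constant depth reducibility," *SIAM J. Comput.*, vol. 13, no. 2, pp. 423-439.

Goemans M. X., Gupta S. and Jaillet P., (2017) "Discrete Newton's algorithm for parametric submodular function minimization," *Proc. Integer Programming and Combinatorial Optimization*.

Goldmann M., Håstad J. and Razborov A., (1992) "Majority gates vs. general weighted threshold gates," *Computational Complexity*, vol. 2, pp. 277-300.

Goldmann M. and Karpinski M., (1998) "Simulating threshold circuits by majority circuits," *SIAM J. Comput.*, vol. 27, no. 1, pp. 230-246.

Hajnal A., Maass W., Pudlák P., Szegedy M. and Turán G., (1993) "Threshold circuits of bounded depth," *J. Comput. System Sci.*, vol. 46, pp. 129-154.

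Hofmeister T., (1996) "A note on the simulation of exponential threshold weights," *Proc. International Computing and Combinatorics Conference*, pp. 136-141.

Kane D. M., Lovett S. and Moran S., (2019) "Near-optimal linear decision trees for k-SUM and related problems," *J. ACM*, vol. 66, no. 3.

Muroga S., Toda I. and Takasu S., (1961) "Theory of majority decision elements," *J. Franklin Inst.*, vol. 271, pp. 376-418.

Obradovic Z. and Parberry I., (1989) "Analog neural networks of limited precision I: Computing with multilinear threshold functions (preliminary version)," *Advances in Neural Information Processing Systems 2*, pp. 702-709.

Radzik T., (1998) "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, eds. D.-Z. Du and P. M. Pardalos, Kluwer.

Siu K.-Y. and Bruck J., (1991) "On the power of threshold circuits with small weights," *SIAM J. Discrete Math.*, vol. 4, no. 3, pp. 423-435.
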